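# A Hautus Test for Distributed State Estimation on Bounded-Degree Networks Whose Messages Outrun the Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian belief propagation (BP) estimates the static state of a network by repeated exchanges between neighbours. When the state moves, only $k$ exchanges fit between two samples. We determine when every node can then track its own state with an error bound independent of the network size. We allow any family of linear time-invariant networks with uniformly bounded degrees, dimensions and matrices. We assume $k>0$ if nodes are coupled only through measurements, and $k>1$ if the dynamics also couple neighbours. For bounded noises, the infimum of the achievable error factors per sample is $\sup|\lambda|\beta^{-k}$. The supremum is over the unobservable motions, of the networks and their local limits, that are multiplied by $\lambda$ per sample and grow at most like $\beta^{\text{distance}}$, with $\beta\ge1$. Every larger factor is achieved by a linear filter with bounded memory and message size, and nonlinear filters with unlimited messages do no better. For independent, uniformly nondegenerate Gaussian noises and graphs of subexponential growth, the same number governs the optimal mean-square error. That error grows exponentially if the number exceeds one, and is approached by filters with bounded memory if it is below one. A counterpart holds on the unwrapped graphs of BP.**

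## I. INTRODUCTION

In distributed state estimation, each node of a large network infers its own state from local measurements and from messages exchanged with its neighbours. The problem arises in power systems, sensor networks and cooperative localization. For static states, a standard tool is Gaussian BP. Sui, Marelli and Fu [1] analysed it by unwrapping the network into a tree and bounding the influence of distant measurements. This gave sufficient conditions for exponential convergence, and necessary and sufficient conditions followed in [2], [3]. The authors of [3] describe the static problem as a step towards the dynamic one, which they leave for future work.

The dynamic problem has a new difficulty: while a measurement travels, the state that it describes may grow. Two questions arise. 1) How many exchanges per sample keep the error of every node below a constant independent of the network size? 2) Can nodes with bounded memory then approach the best possible accuracy?

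The available answers are restricted in three ways:

- On a fixed network, one exchange per sample suffices under collective detectability or observability conditions [4], [5]. However, every node estimates the global state, and the bounds are not uniform in the network size.
- Local methods for estimation, or for the dual control problem, rest on sufficient conditions. Examples are a large communication radius [6], [7], enough inner iterations [8], or feasibility of a localized design [9].
- The rank tests in [10], [11], and the treatment of finite communication speed in [12], rely on commutativity or translation invariance.

This paper gives a necessary and sufficient condition for any family of linear time-invariant networks with uniformly bounded degrees, dimensions and matrices. Messages travel $k$ hops per sample, and are assumed to be faster than the coupling in the plant. Consider a motion $x(t)=\lambda^t\xi$ that no sensor sees, where $\xi$ grows at most like $\beta^{\text{distance}}$. It may live on a member of the family or on a local limit of members. Theorem 1 shows that, for bounded noises, a uniformly stable filter exists if and only if

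$$|\lambda|<\beta^{k}\quad\text{for every such motion.}$$

For one finite network, this is Hautus' detectability test [13]. Theorem 2 treats equal message and plant speeds when there are only self measurements. Theorems 3 and 4 treat Gaussian noises and the second question, on graphs of subexponential growth and on unwrapped graphs. We know of no earlier exact condition for general topologies.

Several tools are borrowed. Testing for bounded solutions on limits is Favard's condition from the theory of limit operators [14], [15]. The maximal ideal argument in Lemma 2 is due to Bochner and Phillips [16] and Allan [17]. Turning an approximate Bézout identity into a stable recursion is as in [9]. The decay argument in Theorem 4 follows [18] and parallels the band matrix analysis in [1].

## II. PROBLEM FORMULATION

A *network* is a connected graph, finite or countably infinite, that carries a real system

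$$x_i(t)=A_{i,i}x_i(t-1)+\sum_{j\in\mathcal N_i}A_{i,j}x_j(t-1)+w_i(t),\qquad t\ge0, \tag{1}$$

where $\mathcal N_i$ is the set of neighbours of node $i$. All signals vanish for $t<0$, so $w(0)$ is the unknown initial state. As in [1], there are self measurements and shared neighbour measurements,

$$h_i(t)=H_ix_i(t)+\omega_i(t),\qquad h_{i,j}(t)=H_{i,j}x_i(t)+H_{j,i}x_j(t)+\omega_{i,j}(t). \tag{2}$$

In stacked form, $x(t)=Ax(t-1)+w(t)$ and $h(t)=Hx(t)+\omega(t)$. We fix a nonempty family $\mathcal F$ of networks and assume throughout:

**I:** The degrees, the dimensions of the states and measurements, and the norms of the matrices in (1)–(2) are bounded uniformly over $\mathcal F$.

No rank condition is imposed, and measurements may be absent. Let $\bar n$ bound the state dimensions. The *plant speed* is $v=0$ if $A_{i,j}=0$ for all $i\ne j$ throughout $\mathcal F$, and $v=1$ otherwise.

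*Notation 1:* We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and for the induced matrix norms. The hop distance is $d$, and $B(o,N)$ is the ball of radius $N$ about node $o$. An index $\mu$ denotes a node or an edge, and the distance to an edge is the distance to its nearer end.

A block matrix $K$ has *range* at most $N$ if $K_{o,\mu}=0$ whenever $d(o,\mu)>N$. A *local operator* consists of one complex block matrix for each network in $\mathcal F$, with uniformly bounded ranges and entries. Its norm is the supremum over $\mathcal F$.

Suppose that a message needs $1/k$ sampling periods to cross an edge. For integer $k$, this means $k$ exchanges per sample. The measurement $h_\mu(s)$ is then *available* to node $o$ at time $t$ if $d(o,\mu)\le k(t-s)$.

*Definition 1:* A *filter of rate $k$* specifies, on each network of $\mathcal F$, estimates $\hat x_o(t)$ that are arbitrary functions of the available measurements. It *achieves the factor* $r>0$ if one constant $C$ satisfies

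$$\|x(t)-\hat x(t)\|_\infty\le C\max_{0\le s\le t}r^{t-s}\|(w(s),\omega(s))\|_\infty \tag{3}$$

for all networks, times and noises. It is *stable* if it achieves the factor $1$.

Such a filter may be nonlinear, know the entire model and use unlimited messages. We will show that the following much smaller class is equally good.

---

**Algorithm 1** Linear filter with bounded memory

The gains $E_s,L_s$, $s=1,\dots,T$, are real local operators of range at most $ks$. At time $t$, node $i$ does the following.

1) Compute its own block of
$$\hat x(t)=\sum_{s=1}^{T}\big(E_s\hat x(t-s)+L_sh(t-s)\big). \tag{4}$$

2) Send its estimate and measurements to its neighbours. Relay each newly received item on arrival, and discard items more than $T$ periods old.

---

By the triangle inequality, Algorithm 1 is a filter of rate $k$. Its memory and message size are bounded uniformly over $\mathcal F$.

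## III. CONVERSION INTO STATIC PROBLEMS

Section III-A introduces one static problem for each $\lambda\in\mathbb C$. Section III-B combines their solutions into a filter. Section III-C converts the data available to one node into a finite linear system.

### A. Conversion of a family into limit networks

A connected network is a *limit network* of $\mathcal F$ if each of its balls is a limit of balls in members of $\mathcal F$. Here the rooted graphs and the dimensions must agree, and the matrices must converge. Members of $\mathcal F$ are themselves limit networks. By Assumption I and a diagonal argument, every sequence of rooted members has a subsequence that converges, ball by ball, to a rooted limit network.

Let $M_\lambda=\operatorname{col}\{\lambda I-A,\,H\}$.

*Definition 2:* A pair $(\lambda,\beta)\in\mathbb C\times[1,\infty)$ is *hidden* if some limit network carries a complex vector $\xi\ne0$ with

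$$M_\lambda\xi=0,\qquad \sup_j\beta^{-d(o,j)}\|\xi_j\|_\infty<\infty. \tag{5}$$

The choice of $o$ is immaterial. With $\sup\emptyset=0$, define

$$r^*(k)=\sup\{|\lambda|\beta^{-k}:(\lambda,\beta)\text{ is hidden}\}.$$

Taking the weighted supremum in $A\xi=\lambda\xi$ shows that every hidden pair satisfies

$$|\lambda|\le\|A\|_\infty\beta^{v}. \tag{6}$$

*Lemma 1:* Suppose that $(\lambda,\beta)$ is not hidden, and let $\varepsilon>0$. There are local operators $R,U,V$ with

$$I=R+U(\lambda I-A)+VH, \tag{7}$$

such that the matrix with blocks $\beta^{d(o,j)}R_{o,j}$ has absolute row sums at most $\varepsilon$.

*Proof:* Let $[M_\lambda\xi]_{o,N}$ consist of the rows of $M_\lambda\xi$ within $N$ hops of $o$. We claim that, for some $N$,

$$\|\xi_o\|_\infty\le\varepsilon\max_j\beta^{-d(o,j)}\|\xi_j\|_\infty+N\,\|[M_\lambda\xi]_{o,N}\|_\infty \tag{8}$$

for every member of $\mathcal F$, every $o$ and every $\xi$ on $B(o,N+1)$.

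Otherwise each $N$ has a counterexample with $\|\xi_o\|_\infty=1$. It satisfies $\|\xi_j\|_\infty\le\beta^{d(o,j)}/\varepsilon$ and $\|[M_\lambda\xi]_{o,N}\|_\infty\le1/N$. A convergent subsequence of these networks and vectors gives (5), a contradiction.

Now apply the Hahn–Banach theorem on the subspace of pairs $(\xi,[M_\lambda\xi]_{o,N})$, with the norm on the right of (8). Each coordinate of $\xi_o$ is then a linear form in $\xi$, with weighted absolute sum at most $\varepsilon$, plus a linear form in $[M_\lambda\xi]_{o,N}$, with absolute sum at most $N$. These forms are the rows of $R$ and $[U\ V]$. ∎

### B. Conversion of static solutions into a filter

Fix $r>0$, and let $|\cdot|$ be either of the two norms on local operators. Let $\mathfrak A$ consist of the series $K(z)=\sum_{s\ge0}K_sz^s$, where $K_s$ is a local operator on the states with range at most $ks$, and

$$\|K\|_{(r)}=\sum_s r^{-s}|K_s|<\infty.$$

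This is a unital complex Banach algebra. The element $z$, which represents the unit delay, commutes with all others.

We call a polynomial $F\in\mathfrak A$ *contractive* if $\|F^n\|_{(r)}<1$ for some $n$. In that case $I-F$ is invertible in $\mathfrak A$. For the maximum norm, it suffices that

$$\sum_s r^{-s}\sum_b\big|[F_s]_{ab}\big|\le\tfrac12\quad\text{for every scalar row }a. \tag{9}$$

Indeed, the supremum of these sums is submultiplicative, so $\|F^n\|_{(r)}\le(n\deg F+1)2^{-n}$.

*Lemma 2:* Let $k>v$. Suppose that, for every $|\lambda|\ge r$, identity (7) holds with local $U,V$ and $R=F(1/\lambda)$ for some contractive polynomial $F$. Then there are polynomials $E,\Phi,L$ with real local coefficients such that

$$I=E(z)+\Phi(z)(I-zA)+L(z)H,\qquad \|E\|_{(r)}<1. \tag{10}$$

Moreover, $\Phi_s$ has range at most $ks$, while $E_s$ and $L_s$ have range at most $ks-1$. In particular, $E_0=0$ and $L_0=0$.

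*Proof:* Let $\mathcal I$ be the set of all $\Phi(I-zA)+LH$, where $\Phi,L$ are polynomials with complex local coefficients and the stated ranges. Then $\mathcal I\subset\mathfrak A$. Since polynomials are dense in $\mathfrak A$, the closure of $\mathcal I$ is a left ideal. Fix an integer $m$ with $(k-v)m\ge\max\{k,1\}$, and note that

$$I-(zA)^m=\sum_{s<m}(zA)^s(I-zA)\in\mathcal I. \tag{11}$$

We claim that $I$ lies in the closure of $\mathcal I$. If not, $\mathcal I$ lies in a maximal left ideal $\mathcal J$, which is closed and contains no invertible element. Multiplication by $z$ has norm at most $1/r$ on the Banach space $\mathfrak A/\mathcal J$. Let $z_0$ be a point of its spectrum. The kernel and image of $z-z_0$ are submodules of the simple module $\mathfrak A/\mathcal J$. Since $z-z_0$ is not bijective, it is zero. Hence

$$(z-z_0)\mathfrak A\subset\mathcal J,\qquad |z_0|\le1/r. \tag{12}$$

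Suppose that $z_0=0$. Since $vm\le k(m-1)$, we have $z^{m-1}A^m\in\mathfrak A$. Thus $(zA)^m\in\mathcal J$, and (11) gives $I\in\mathcal J$, a contradiction.

Suppose that $z_0\ne0$, and put $\lambda=1/z_0$. For a local operator $K$ on the states, let $[K]$ be the class of $(\lambda z)^nK$ modulo $\mathcal J$, where $kn$ is at least the range of $K$. By (12), this class is independent of $n$, so it is linear in $K$. Clearly $[VH]=0$. Also $[U(\lambda I-A)]=0$, because

$$z^nU(I-z_0A)=z^nU(I-zA)+(z-z_0)z^nUA\in\mathcal J$$

for large $n$. Finally, $[F(z_0)]=\sum_sz_0^s[F_s]$ is the class of $F$. So (7) gives $I-F\in\mathcal J$, although $I-F$ is invertible. This proves the claim.

Choose a polynomial $E'$ with $I-E'\in\mathcal I$, so small that $E=(zA)^mE'$ has norm less than one. By (11),

$$I-E=I-(zA)^m+(zA)^m(I-E')\in\mathcal I.$$

The range of $E_s$ is at most $vm+k(s-m)\le ks-1$. Taking real parts of all coefficients preserves the identity and does not increase the norms. ∎

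Use these $E$ and $L$ in Algorithm 1. Applying (10) to the state shows that $e=x-\hat x$ satisfies $e=Ee+\Phi w-L\omega$. Since $E$ is a polynomial, $\|E\|_{(r')}<1$ for some $0<r'<r$. Hence $\Psi=(I-E)^{-1}[\Phi\ \ {-L}]$ satisfies

$$e(t)=\sum_{s=0}^t\Psi_s\operatorname{col}\{w(t-s),\omega(t-s)\},\qquad \sum_s (r')^{-s}|\Psi_s|<\infty. \tag{13}$$

### C. Conversion of the available data into a finite system

Let $k\ge v$. Fix a node $o$ and a time $t$, and define the cone

$$\mathcal C=\{(j,s):0\le s\le t,\ d(o,j)\le k(t-s)+1\}. \tag{14}$$

The state equations at points of $\mathcal C$, and the measurements available to $o$ at time $t$, involve only states indexed by $\mathcal C$. For an array $X$ on $\mathcal C$, let $\mathbf MX$ list

$$[X(s)-AX(s-1)]_j\ \text{ for }(j,s)\in\mathcal C,\qquad [HX(s)]_\mu\ \text{ for available }h_\mu(s).$$

Write $(\mathbf MX)(s)$ for the part belonging to time $s$.

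*Lemma 3:* If a filter of rate $k\ge v$ satisfies (3), then

$$\|X_o(t)\|_\infty\le C\max_s r^{t-s}\|(\mathbf MX)(s)\|_\infty \tag{15}$$

on every limit network, for all $o$, $t$ and complex $X$. Consequently, every hidden pair satisfies $|\lambda|\beta^{-k}<r$.

*Proof:* First take a member of $\mathcal F$ and a real $X$. Let $w$ be the first part of $\mathbf MX$, and let $\omega$ be minus the second part, both extended by zero. Then $x=X$ on $\mathcal C$, and all available measurements vanish. On such data the filter returns zero, by (3) with zero noises. This gives (15). For complex $X$, rotate the largest entry of $X_o(t)$ to the real axis and take real parts. The inequality involves finitely many matrices, so it passes to limit networks.

Suppose now that (5) holds with $|\lambda|\ge r\beta^k$. Choose $o$ with $\xi_o\neq0$, and scale so that $\|\xi_j\|_\infty\le\beta^{d(o,j)}$. For $X_j(s)=(s+1)\lambda^s\xi_j$, the first part of $\mathbf MX$ is $\lambda^s\xi_j$ and the second is zero. Thus

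$$(t+1)|\lambda|^t\|\xi_o\|_\infty\le C\max_s r^{t-s}|\lambda|^s\beta^{k(t-s)+1}\le C\beta|\lambda|^t,$$

which fails for large $t$. ∎

## IV. STABILITY CONDITION FOR DISTRIBUTED FILTERING

We treat bounded noises in Section IV-A and Gaussian noises in Section IV-B.

### A. Stability condition for bounded noises

*1) Networks with arbitrary topology:* At time $t$, a node has heard from about $kt$ hops away. On that ball, the initial state $\beta^{-kt}\xi$ is bounded, and it produces an unseen state of size $(|\lambda|\beta^{-k})^t$ at the centre. Our main result says that there is no other obstruction.

**Theorem 1:** Let $k>v$ and $r>0$. Under Assumption I, the following are equivalent:

(a) Some filter of rate $k$ achieves the factor $r$.

(b) Every hidden pair satisfies $|\lambda|\beta^{-k}<r$.

(c) $r^*(k)<r$.

(d) Algorithm 1, with suitable gains, achieves the factor $r$.

*Proof:* Clearly (c) implies (b), and (d) implies (a). Lemma 3 shows that (a) implies (b).

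Assume (b), and let $|\lambda|\ge r$. Put $\beta=(|\lambda|/r)^{1/k}$, so that $(\lambda,\beta)$ is not hidden. Apply Lemma 1 with $\varepsilon=\beta^{-k}/2$, and define

$$F_{o,j}(z)=R_{o,j}\,(\lambda z)^{\lceil d(o,j)/k\rceil}.$$

Then $F\in\mathfrak A$ and $F(1/\lambda)=R$. Since $(|\lambda|/r)^{\lceil d/k\rceil}\le\beta^{d+k}$, condition (9) holds. Lemma 2 and (13) show that Algorithm 1 achieves a factor $r'<r$, which gives (d). Lemma 3 then gives $r^*(k)\le r'$, and hence (c). ∎

Define the *critical rate*

$$k^*=\sup\left\{\frac{\log|\lambda|}{\log\beta}:(\lambda,\beta)\text{ is hidden},\ |\lambda|\ge1\right\},$$

where the ratio is $\infty$ if $\beta=1$.

*Corollary 1:* For $k>v$, a stable filter of rate $k$ exists if and only if $k>k^*$.

*Proof:* If $k>k^*$, then (b) holds with $r=1$. Conversely, if a stable filter exists, so does the one built from Lemma 2. Its gains have range at most $ks-1\le(k-1/T)s$. It is therefore a filter of some rate $k'\in(v,k)$, and Lemma 3 gives $k^*\le k'$. ∎

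The next result shows that a finite rate suffices whenever a centralized filter is stable.

*Corollary 2:* Suppose that a filter with immediate access to all measurements satisfies (3) with $r=1$ and constant $C$. Let $a=\max\{1,\|A\|_\infty\}$ and $b=\max\{a,\|H\|_\infty\}$. Then

$$k^*\le v+(1+Cb)\log a.$$

*Proof:* Let $|\lambda|\ge1$, and let $\eta$ be finitely supported. Apply the zero-data argument of Lemma 3 to $X(s)=\frac{s+1}{t+1}\lambda^{s-t}\eta$, $0\le s\le t$, on the whole network. The noises have norm at most $\|\eta\|_\infty/(t+1)+\|M_\lambda\eta\|_\infty$. Letting $t\to\infty$ gives

$$\|\eta\|_\infty\le C\|M_\lambda\eta\|_\infty.$$

This extends to limit networks, and to vectors that vanish at infinity.

We now use exponential weights, as in [19]. Given (5) and $\gamma>\beta$, take $\eta_j=\gamma^{-d(o,j)}\xi_j$. Since $M_\lambda\xi=0$,

$$[M_\lambda\eta]_\mu=\sum_j[M_\lambda]_{\mu,j}\big(1-\gamma^{d(o,j)-d(o,\mu)}\big)\eta_j.$$

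The term containing $\lambda$ vanishes, so $\|M_\lambda\eta\|_\infty\le(\gamma-1)b\|\eta\|_\infty$. Hence $\beta\ge1+1/(Cb)$ and $\log\beta\ge1/(1+Cb)$. The result follows from (6). ∎

*Remark 1:* The gains can be designed locally. Fix the degree, the bound on the entries, and the bound below one on the weighted row sums of $E$, all as supplied by Lemma 2. Each row of (10) is then a feasible linear program whose data lie in a ball of fixed radius. Any feasible choice of rows makes the error recursion a contraction in the norm $\max_sr^{-s}\|e(s)\|_\infty$.

*Remark 2:* The *unwrapped graph* of a finite network is its universal covering tree, with the matrices copied [1]. Let $\mathcal F$ consist of all finite connected covers of that network. Solutions of (5) lift to the unwrapped graph. That graph is itself a limit network, because there are covers of arbitrarily large girth. Hence it alone determines $r^*$ and $k^*$.

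*2) Coupled dynamics with one exchange per sample:* If $k=v=1$, a disturbance can travel as fast as the messages. For a root $o$, let $A^o$ retain only the blocks $A_{j,l}$ with $d(o,l)=d(o,j)+1$.

**Theorem 2:** Let $k=v=1$, and suppose that there are only self measurements. The factor $r>0$ is achievable if and only if condition (b) of Theorem 1 holds and no rooted limit network carries a vector $\xi$ with

$$\xi=A^o\xi,\qquad H\xi=0,\qquad \xi_o\ne0,\qquad \sup_jr^{d(o,j)}\|\xi_j\|_\infty<\infty. \tag{16}$$

It is then achieved by (4) with a term $s=0$ included.

*Proof:* Since $H$ has range zero, Lemma 3 remains valid without the term $+1$ in (14). It gives (b). Given (16), take $X_j(s)=(s+1)\xi_j$ when $d(o,j)=t-s$, and $X_j(s)=0$ elsewhere. Then $\mathbf MX$ equals $\xi_j$ in the state equations at those points, and vanishes otherwise. This contradicts (15) for large $t$.

For the converse, repeat the proof of the claim in Lemma 2, allowing $L_s$ to have range $s$. The case $z_0\neq0$ is unchanged, with $F$ taken from the proof of Theorem 1.

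For $z_0=0$, run the proof of Lemma 1 with $\operatorname{col}\{I-A^o,H\}$ in place of $M_\lambda$, with $1/r$ in place of $\beta$, and with $\varepsilon=1/2$. Since (16) has no solution, we obtain local $R,U,V$ such that

$$\xi_o=\sum_j\big(R_{o,j}\xi_j+U_{o,j}[\xi-A^o\xi]_j+V_{o,j}H_j\xi_j\big)\quad\text{for all }o,\xi.$$

Multiply their $(o,j)$ blocks by $z^{d(o,j)}$ to obtain $F,\Phi,L$. Then $F$ satisfies (9). The $(o,l)$ block of $I-F-\Phi(I-zA)-LH$ is

$$\sum_{j:\ d(o,l)\le d(o,j)}z^{d(o,j)+1}U_{o,j}A_{j,l}.$$

This polynomial lies in $z\mathfrak A\subset\mathcal J$. Hence $I-F\in\mathcal J$, a contradiction.

Thus $I$ lies in the closure of $\mathcal I$, which gives (10) and (13). The matrix $E_0$ is block diagonal with norm less than one, so each node can solve (4) for its own estimate. ∎

The additional condition is needed. On rings, consider the scalar recursions $p_i(t)=2p_{i-1}(t-1)$ and $q_i(t)=p_i(t-1)$, with $q_i$ measured. There are no hidden pairs. Yet (16) holds for $r=1$, with $p_{o-n}=2^{-n}$ for $n\geq 0$ and all other entries zero.

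*3) Networks with lattice topology:* Here the test is a rank condition, close to the commutative theory of [10].

*Proposition 1:* Let $\mathcal F$ consist of the $D$-dimensional tori of all side lengths at least $3$, with the same translation-invariant matrices. Let $M_\lambda(\zeta)$ be the symbol of $M_\lambda$, where $\zeta\in(\mathbb C\setminus\{0\})^D$. Then

$$r^*(k)=\sup\Big\{|\lambda|\,e^{-k\max_l|\log|\zeta_l||}:\ M_\lambda(\zeta)\text{ lacks full column rank}\Big\}.$$

*Proof:* Solutions on tori lift to $\mathbb Z^D$, which is the only other limit network. If $M_\lambda(\zeta)\xi_0=0$ with $\xi_0\ne0$ and $\beta^{-1}\le|\zeta_l|\le\beta$ for all $l$, then $\xi_j=\zeta^j\xi_0$ satisfies (5).

Suppose instead that the rank is full on this polyannulus. It is the maximal ideal space of the convolution algebra $\ell^1(\mathbb Z^D,\beta^{\|j\|_1})$, so the maximal minors generate the unit ideal. Their adjugates give a left inverse of $M_\lambda$ over this algebra. Applying it to (5), where all sums converge absolutely, gives $\xi=0$. ∎

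*Example 1:* On rings with scalar states, let $A=aI$ and $h_{i,i+1}=x_{i+1}-\theta x_i+\omega_{i,i+1}$, with $a>1$, $0<\theta<1$ and no self measurements. A centralized filter recovers the state from one sample, with $C=1/(1-\theta)$. However,

$$r^*(k)=a\theta^k,\qquad k^*=\frac{\log a}{\log(1/\theta)}.$$

So the linear dependence on $C$ in Corollary 2 cannot be improved.

### B. Stability condition for Gaussian noises

In this section, all $w_i(t)$ and $\omega_\mu(t)$ are independent zero-mean Gaussian vectors. Their covariances lie between $\underline cI$ and $\bar cI$, for fixed $0<\underline c\le\bar c$. Let $\Sigma_o(t)$ be the conditional covariance of $x_o(t)$ given the available measurements. It is the smallest error covariance of any filter of rate $k$. Let $\sigma(t)^2$ be the supremum of $\|\Sigma_o(t)\|$ over all members of $\mathcal F$ and all nodes.

We consider two cases:

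- **(G1)** The family has subexponential growth: $\nu(N)^{1/N}\to1$, where $\nu(N)$ is the largest number of nodes in a ball of radius $N$.
- **(G2)** The family consists of the unwrapped graph of one finite network.

*Notation 2:* With suprema taken over all limit networks and nodes, let

$$s_N(\lambda)=\sup\{\|\xi_o\|:\|\xi\|\le1,\ [M_\lambda\xi]_{o,N}=0\},$$

$$\rho(\lambda)=\liminf_{N\to\infty}s_N(\lambda)^{1/N},\qquad r_2(k)=\sup_\lambda|\lambda|\,\rho(\lambda)^k.$$

*Remark 3:* The number $s_N(\lambda)^2$ is the largest posterior variance at a node in a static problem, with a unit prior and the noiseless equations $[M_\lambda\xi]_{o,N}=0$. In case (G2) with $v=0$, this is a zero-noise limit of the model of [1], with complex coefficients. The number then lies between the largest variances returned by Gaussian BP at steps $N$ and $N+1$. Thus $\rho(\lambda)^2$ is the decay rate of the BP covariances. It vanishes unless $\lambda$ is an eigenvalue of some $A_{i,i}$.

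Let $X$ be the state on the cone (14). The equations there read $Y=\mathbf MX+\operatorname{col}\{-w,\omega\}$, where $Y=\operatorname{col}\{0,h\}$. Let $W$ be the covariance of this noise. The state equations give a linear bijection between $X$ and the process noise on the cone. Hence the conditional mean of $X$ is the weighted least-squares estimate

$$X^\star=Q^{-1}\mathbf M^TW^{-1}Y,\qquad Q=\mathbf M^TW^{-1}\mathbf M,$$

and $\Sigma_o(t)$ is the diagonal block of $Q^{-1}$ at $(o,t)$. By the Cauchy–Schwarz inequality, every complex array $Z$ on the cone satisfies

$$\|Z_o(t)\|\le\underline c^{-1/2}\sigma(t)\|\mathbf MZ\|. \tag{17}$$

By continuity, (17) also holds on limit networks.

**Theorem 3:** Let $k>v$, and assume (G1) or (G2). Then

$$\lim_{t\to\infty}\sigma(t)^{1/t}=\max\{1,r_2(k)\}.$$

If $r_2(k)<1$, Algorithm 1 with suitable gains has uniformly bounded error covariances. In case (G1), $r_2(k)=r^*(k)$.

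*Proof: Lower bound.* An array supported at $(o,t)$ in (17) shows that $\sigma(t)$ is bounded away from zero. Next, take $N=\lfloor kt\rfloor+1$, a vector $\xi$ admissible for $s_N(\lambda)$, and $Z_j(s)=\lambda^s\xi_j$. Then $\mathbf MZ$ consists of entries of $\xi$ at time zero, and vanishes otherwise. Hence

$$\sigma(t)\ge\sqrt{\underline c}\,|\lambda|^ts_N(\lambda),$$

which gives $\liminf\sigma(t)^{1/t}\ge\max\{1,r_2(k)\}$.

*Upper bound.* Let $r>r_2(k)$, $|\lambda|\ge r$ and $\beta=(|\lambda|/r)^{1/k}$, so that $\beta\rho(\lambda)<1$. For fixed $N$ and $\varepsilon>0$, some constant $c$ satisfies

$$\|\xi_o\|\le(s_N(\lambda)+\varepsilon)\|\xi\|+c\,\|[M_\lambda\xi]_{o,N}\|$$

on all balls $B(o,N+1)$ in $\mathcal F$. Otherwise a limit of unit counterexamples would contradict the definition of $s_N(\lambda)$. As in Lemma 1, we obtain (7), where $R$ has range at most $N+1$ and rows of Euclidean norm at most $s_N(\lambda)+\varepsilon$. We claim that $R$ can be chosen with

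$$\|R\|\le p(N)(s_N(\lambda)+\varepsilon),\qquad p(N)^{1/N}\to1. \tag{18}$$

In case (G1), each coordinate of $\xi$ enters at most $\bar n\nu(N+1)$ rows of $R\xi$. So $p(N)=\sqrt{\bar n\nu(N+1)}$ works.

In case (G2), choose the rows at one copy of each node, and extend them by the deck transformations. These form a free group. With the generators given by a spanning tree, $R$ is a finite matrix of convolutions supported on words of length at most $N+1$. Haagerup's inequality [20] states that convolution by a function $f$, supported on words of length exactly $n$, has norm at most $(n+1)\|f\|$. Summing over $n$ gives (18), with $p(N)$ a constant multiple of $(N+2)^{3/2}$.

Let $F(z)=(\lambda z)^{\lceil(N+1)/k\rceil}R$. In the Euclidean norm, $\|F\|_{(r)}\le\beta^{N+1+k}\|R\|$, which is less than one for suitable $N$ and $\varepsilon$. Lemma 2 and (13) now bound the error covariance of Algorithm 1 at every node by

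$$\bar c\sum_{s\le t}\|\Psi_s\|^2\,I\le C\sum_{s\le t}r^{2s}\,I.$$

This proves the upper bound and the statement for $r_2(k)<1$.

*Comparison with $r^*$.* For $r>r^*(k)$, Theorem 1 gives (15). Inserting the array $Z$ above yields $|\lambda|^ts_{\lfloor kt\rfloor+1}(\lambda)\le C\sqrt{\bar n}\,r^t$. Hence $r_2(k)\le r^*(k)$. Conversely, truncate a solution of (5) with $\xi_o\ne0$ to $B(o,N+1)$. This gives $s_N(\lambda)\ge c\beta^{-N}\nu(N+1)^{-1/2}$ with $c>0$. Under (G1), it follows that $\rho(\lambda)\ge1/\beta$, and so $r_2(k)\ge r^*(k)$. ∎

In particular, suppose that (G1) holds and $k^*$ is finite. Then the optimal mean-square error grows exponentially for $v<k<k^*$, and is bounded for $k>\max\{v,k^*\}$. The next result answers the second question of the Introduction.

**Theorem 4:** Let $k>v$, assume (G1) or (G2), and suppose that $r_2(k)<1$. There are constants $C$ and $\gamma<1$ with the following property. For each $N$, Algorithm 1 can be followed by a linear correction over the last $N+1$ samples, giving a filter of rate $k$ with error covariance at most

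$$\Sigma_o(t)+C\gamma^NI$$

at every node and time. For fixed $N$, its memory and message size are bounded uniformly over $\mathcal F$.

*Proof:* The proof of Theorem 3 gives (10) in the Euclidean norm with $r=1$. By the range bounds in Lemma 2, the rows of (10) at points of the cone involve only the equations listed in $\mathbf M$. Therefore

$$\|Z\|\le\|E\|_{(1)}\|Z\|+\big(\|\Phi\|_{(1)}+\|L\|_{(1)}\big)\|\mathbf MZ\|$$

for every array $Z$. Together with Assumption I, this gives $\underline qI\le Q\le\bar qI$, with $0<\underline q<\bar q$ independent of the network, $o$ and $t$.

Let $X^0$ be the output of Algorithm 1 on the cone. Since the gains have range at most $ks-1$, node $o$ can evaluate its entries by (4), from items that can reach it by time $t$. Define

$$X^{n+1}=X^n+\bar q^{-1}\mathbf M^TW^{-1}(Y-\mathbf MX^n),$$

and let node $o$ return $X^N_o(t)$. The matrix $Q$ couples only equal or adjacent times. So the output uses only entries of $X^0$ and $Y$ from times $t-N,\dots,t$, and their number is bounded uniformly.

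For any linear function $Z$ of the available data, orthogonality gives

$$\operatorname{Cov}(X-Z)=\operatorname{Cov}(X-X^\star)+\operatorname{Cov}(X^\star-Z). \tag{19}$$

Taking $Z=X^0$ and using (13), we get $\operatorname{Cov}(X^\star-X^0)\le CI$, with $C=\bar c\,(\sum_s\|\Psi_s\|)^2$. Also

$$X^\star-X^N=(I-Q/\bar q)^N(X^\star-X^0).$$

Taking $Z=X^N$ in (19) proves the result, with $\gamma=(1-\underline q/\bar q)^2$. ∎

*Example 2:* Without (G1), the two noise models can have different thresholds. On the $(\bar u+1)$-regular tree with $\bar u\ge2$, take scalar states, $A=aI$, and only the measurements $h_{i,j}=x_i-x_j+\omega_{i,j}$. Constant vectors give $r^*(k)=|a|$. On the other hand, $s_N(a)=\nu(N+1)^{-1/2}$, so $r_2(k)=|a|\,\bar u^{-k/2}$.

*Example 3:* General families admit no finite test like Proposition 1. In Example 1, take vector states and the measurements $x_{i+1}-B_ix_i$. Let the $B_i$ range independently over a finite set with joint spectral radius $\theta<1$. Up to a constant factor, $s_N(a)$ is the largest norm of a product of $N+1$ of these matrices. Hence $r^*(k)=r_2(k)=a\theta^k$. It is undecidable whether a finite set of rational matrices has joint spectral radius at most one [21]. By scaling, so is the condition $r^*(1)\le1$.

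## V. CONCLUSION

We have given an exact condition for stable distributed filtering under bounded noises, on uniformly bounded families of linear networks whose messages are faster than the plant. Bounded memory and message size suffice whenever any filter is stable. For independent Gaussian noises, on graphs of subexponential growth and on unwrapped graphs, we have found the growth factor of the optimal error. When $r_2(k)<1$, that error can be approached with bounded memory.

Several questions remain. For coupled dynamics, we do not cover $k<1$, or $k=1$ with neighbour measurements. For Gaussian noises, we do not decide boundedness when $r_2(k)=1$, and we have no exact formula on general graphs of exponential growth. Finally, our proof gives no explicit bound on the memory length $T$.
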